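\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of Identification for an Earnings Process With Dependent Income Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Moshe (2023) shows that one nongaussian transitory shock identifies the moving average coefficients of an earnings process, whatever the dependence between permanent and transitory shocks of the same period. We give a short, self-contained proof. If two different sets of coefficients fit the data, then four linear combinations of earnings have exactly one shock in common under the first model and none under the second. A single fourth difference then shows that this shock is normal. The proof needs no moment conditions and removes two restrictions on the coefficients.

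\vspace{0.5cm}
\noindent\textbf{Keywords:} Earnings dynamics, dependent income shocks, nongaussianity, finite differences
\end{abstract}

\section{Introduction}

We study an individual's residual log earnings $y_t$, written as a random walk plus a moving average of order $q\geq 1$,
\begin{equation}\label{eq:ed}
y_t=\sum_{s=1}^{t}\eta_s+\sum_{m=0}^{q}a_m\xi_{t-m},\qquad a_0=1,\qquad t=1,\ldots,T.
\end{equation}
Here $\eta_t$ and $\xi_t$ are the permanent and transitory shocks of date $t$, and the unknown coefficients are $a=(a_1,\ldots,a_q)$.

Work on such models usually rules out correlation between the two shocks of a given date \citep[e.g.,][]{meghir2004,botosaru2018}. \citet[Theorem 2.1]{benmoshe2023} leaves their dependence unrestricted and shows that $a$ is identified when $T\geq q+3$, $a_1,a_q\notin\{0,1\}$ and $\xi_1$ is nongaussian. His proof, the only one we know of, works with the bivariate log characteristic function of $(\eta_1,\xi_1)$. It computes four kinds of third derivative, one of them through two nested changes of variables, and then solves a $4\times4$ system of differential equations.

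Our aim is a simpler proof. We remove $\eta_1$ at the outset by subtracting $y_{q+3}$ from earlier earnings, so that only the univariate distribution of $\xi_1$ matters. Four explicit linear combinations then replace the changes of variables and the system of equations. Because we use differences in place of derivatives, the shocks need not have any moments. The conditions $a_1\neq0$ and $a_q\neq1$ are not needed either.

The tools are classical. Eliminating log characteristic functions by finite differences is the method behind the theorem of \citet{darmois1953} and \citet{skitovich1954}. It is applied to competing linear models with independent scalar factors in \citet{rao1966} and \citet{klr1973}; see \citet{forre2026} for a recent account. Our differencing step is closest to the theorem of \citet{kagan1988} on several linear forms. Comparing two models through their log characteristic functions follows \citet{benmoshe2023}, and our combination $z_2$ below is, up to sign, a line along which he evaluates derivatives. What is new is the choice of four combinations that lets the classical method handle dependent pairs of shocks in one step. We prove that step directly and use none of these results.

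\section{Identification}

This section states the identification result and describes its proof. The only restriction on dependence is across dates.

\begin{assumption}\label{asn:ed}
The variables $\xi_{1-q},\ldots,\xi_0$ and the pairs $(\eta_1,\xi_1),\ldots,(\eta_T,\xi_T)$ form a mutually independent family.
\end{assumption}

A second model, marked by tildes, is \emph{observationally equivalent} to the first if it also satisfies \eqref{eq:ed} and Assumption \ref{asn:ed} and gives $(y_1,\ldots,y_T)$ the same distribution. As usual, constants count as normal random variables.

\begin{theorem}\label{th:ed}
Let \eqref{eq:ed} and Assumption \ref{asn:ed} hold with $T\geq q+3$, $a_1\neq1$, $a_q\neq0$ and $\xi_1$ nongaussian. If $\widetilde a\in\mathbb{R}^q$ is the coefficient vector of an observationally equivalent model, then either
\begin{enumerate}
\item[(i)] $\widetilde a=a$, or
\item[(ii)] $a_1\neq0$ and $\widetilde a=(a_2/a_1,\ldots,a_q/a_1,0)$.
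\end{enumerate}
In particular, $a_1,\ldots,a_q$ are identified among models whose last coefficient is nonzero.
\end{theorem}

The parameter space of \citet{benmoshe2023} excludes a zero last coefficient, so Theorem \ref{th:ed} contains his identification theorem. When $q=1$, the vector in (ii) is $\widetilde a_1=0$.

The proof has two steps. First, if (i) and (ii) both fail, we write down four linear combinations of earnings that all load on $\xi_1$, while the shocks of every other date, and of every date in the second model, are absent from at least one of them. Second, we difference their joint log characteristic function once in each of its four arguments. This removes everything except the term in $\xi_1$, whose fourth difference must therefore be zero. Only a normal distribution has that property.

The next result, which is not used in the proof, shows that case (ii) does occur. Hence the requirement that the moving average have order exactly $q$ must be imposed on both models, here as in the original theorem.

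\begin{theorem}\label{th:shift}
For any $T$ and any $a$ with $a_1\neq0$, there is a model satisfying \eqref{eq:ed} and Assumption \ref{asn:ed}, with every shock nongaussian, that is observationally equivalent to a model with coefficients $(a_2/a_1,\ldots,a_q/a_1,0)$.
\end{theorem}

In the construction, the permanent shock cancels the transitory shock on impact. The transitory shock first affects earnings one period later, and so it can be given a later date.

\section{Summary}

Four linear combinations of earnings and one fourth difference suffice to identify the moving average coefficients when shocks of the same date are dependent. The same argument shows that if the last coefficient of the competing model may be zero, then at most one other coefficient vector fits the data.

\appendix

\section{Appendix}

By a log characteristic function we mean the continuous logarithm that vanishes at the origin. It exists near the origin for every random vector, and there it is additive over independent summands. Write $\Delta_hf(u)=f(u+h)-f(u)$.

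The lemma below combines the cubic cases of theorems of \citet{frechet1909} and \citet{marcinkiewicz1939}. We include a proof for completeness. It uses the textbook fact that if a characteristic function $\phi$ is infinitely differentiable at zero, then all moments exist and the $m$th equals $i^{-m}\phi^{(m)}(0)$ \citep[Section 2.3]{lukacs1970}.

\begin{lemma}\label{lma:normal}
Let $\varphi$ be the log characteristic function of a random variable $\xi$. If $\Delta_h^4\varphi(u)=0$ for all $u$ and $h$ near zero, then $\xi$ is normal.
\end{lemma}

\textbf{Proof of Lemma \ref{lma:normal}:}
Take $\delta>0$ small. For each $n\geq1$, the values of $\varphi$ on the grid $2^{-n}\delta\mathbb{Z}\cap[-\delta,\delta]$ have zero fourth differences, so they agree with a polynomial of degree at most three. The grids are nested and have at least five points, so this is the same polynomial $P$ for every $n$. By continuity, $\varphi=P$ on $[-\delta,\delta]$.

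Put $K(\lambda)=P(-i\lambda)$. The moments of $\xi$ are the derivatives at zero of the entire function $e^{K}$, so $\sum_m\E[\xi^m]\lambda^m/m!=e^{K(\lambda)}$ for all $\lambda\in\mathbb{C}$. The even terms show that $\E\cosh(t\xi)<\infty$ for all real $t$, and dominated convergence then gives $\E e^{\lambda\xi}=e^{K(\lambda)}$. On the real line, $K(t)=\log\E e^{t\xi}$ is therefore real, and it is convex by H\"older's inequality. A polynomial of degree three is not convex on $\mathbb{R}$, so $K(\lambda)=\mu\lambda+\sigma^2\lambda^2/2$ with $\mu$ real and $\sigma^2\geq0$. Setting $\lambda=iu$ shows that $\xi$ is normal.
\hfill$\square$

\medskip

\textbf{Proof of Theorem \ref{th:ed}:}
Set $a_m=\widetilde a_m=0$ for $m<0$ and $m>q$. Suppose that (i) and (ii) both fail. Then there are $j,k\in\{1,\ldots,q\}$ with
\[
a_j\neq\widetilde a_j\qquad\text{and}\qquad a_{k+1}\neq a_1\widetilde a_k .
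\]
(If $a_1=0$, then $q\geq2$ and $k=q-1$ works, because $a_q\neq0$.)

Let $x_t=y_t-y_{q+3}$ for $t=1,\ldots,q+2$. By \eqref{eq:ed}, $\eta_1$ enters no $x_t$ and $\eta_2$ enters only $x_1$. For $s\leq2$, the shock $\xi_s$ does not enter $y_{q+3}$, so its coefficient in $x_t$ is $a_{t-s}$. The same statements hold with tildes in the second model. Together with $x_2-x_1=y_2-y_1$, they give each entry of the following table.
\begin{center}
\begin{tabular}{lll}
\toprule
Combination & Coefficient $c_r$ on $\xi_1$ & Shocks that are absent\\
\midrule
$z_1=x_2-x_1$ & $a_1-1$ & all dates $\geq3$, in both models\\[2pt]
$z_2=x_{j+1}-\widetilde a_jx_1$ & $a_j-\widetilde a_j$ & $\widetilde\eta_1,\widetilde\xi_1$\\[2pt]
$z_3=x_{k+2}-\widetilde a_kx_2$ & $a_{k+1}-a_1\widetilde a_k$ & $\widetilde\eta_2,\widetilde\xi_2$\\[2pt]
$z_4=a_qx_{q+1}-a_{q-1}x_{q+2}$ & $a_q^2$ & $\eta_2,\xi_2$; all dates $\leq0$, in both models\\
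\bottomrule
\end{tabular}
\end{center}
All four $c_r$ are nonzero. The vector $(z_1/c_1,\ldots,z_4/c_4)$ is a fixed linear function of earnings, so it has the same log characteristic function in both models. By Assumption \ref{asn:ed}, in each model this function of $(u_1,\ldots,u_4)$ is a sum with one term per date. Since $\eta_1$ is absent, date $1$ of the first model contributes $\varphi(u_1+u_2+u_3+u_4)$, where $\varphi$ is the log characteristic function of $\xi_1$. By the last column of the table, every other term of either sum is free of at least one $u_r$. Equating the two sums gives, near the origin,
\begin{equation}\label{eq:key}
\begin{split}
\varphi(u_1+u_2+u_3+u_4)={}&g_1(u_2,u_3,u_4)+g_2(u_1,u_3,u_4)\\
&+g_3(u_1,u_2,u_4)+g_4(u_1,u_2,u_3)
\end{split}
\end{equation}
for some functions $g_1,\ldots,g_4$. Apply $\Delta_h$ to \eqref{eq:key} once in each argument and evaluate at $(u,0,0,0)$. The difference in $u_r$ removes $g_r$, leaving $\Delta_h^4\varphi(u)=0$ for all small $u$ and $h$. By Lemma \ref{lma:normal}, $\xi_1$ is normal, a contradiction.
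\hfill$\square$

\medskip

\textbf{Proof of Theorem \ref{th:shift}:}
Let $\xi_{-q},\ldots,\xi_T,\zeta_1,\ldots,\zeta_T$ be independent and uniform on $[-1,1]$, and set $\eta_t=\zeta_t-\xi_t$. With $a_{q+1}=0$, define
\[
\widetilde a_m=\frac{a_{m+1}}{a_1},\qquad
\widetilde\xi_t=a_1\xi_{t-1},\qquad
\widetilde\eta_1=\zeta_1,\qquad
\widetilde\eta_t=\zeta_t-\xi_{t-1}\quad(t\geq2).
\]
In each model, different dates are built from disjoint sets of the underlying variables, so Assumption \ref{asn:ed} holds. All shocks are bounded and nonconstant, hence nongaussian. Finally,
\[
\sum_{s=1}^t\widetilde\eta_s=\sum_{s=1}^t\eta_s+\xi_t
\qquad\text{and}\qquad
\sum_{m=0}^q\widetilde a_m\widetilde\xi_{t-m}=\sum_{m=1}^qa_m\xi_{t-m}.
\]
Adding these equations shows that the two models generate the same $y_t$ for every $t$.
\hfill$\square$

\end{document}
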